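# WRONG LIMITS OF BAYES ESTIMATES FOR CONTROLLED DIFFUSIONS AND INVISIBLE SETS OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a diffusion whose drift is linear in an unknown parameter, the regressors being chosen freely in a ball by a possibly randomized controller. We ask on which sets $E$ of true values a single control can drive a Gaussian prior to a wrong point mass. For two parameters, the limit point can be given a law equivalent to Lebesgue measure, at every point of $E$, if and only if some null set of lines contains almost every line through each point of $E$. If $E$ is a planar Borel set of $\sigma$-finite length, a wrong limit can be given positive probability at every point of $E$ if and only if $E$ is purely unrectifiable. The control is constructed for any number of parameters, given enough observation channels. The converse statements are proved for two.

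*Mathematics Subject Classification*: 93E12, 62F15, 28A75.
*Key words and phrases*: Bayesian estimation, controlled diffusion, exceptional set, projection theorem.

**I. Introduction.** An adaptive controller learns from data which it has helped to produce. Its estimates can therefore fail in a way unknown to independent sampling: the information may grow without bound in every direction while the posterior settles on a wrong value of the parameter.

For linear models with Gaussian noise, the standard protection is a martingale argument in the spirit of Doob [4]. Sternby [14], Rootzén and Sternby [13] and Kumar [6] used it to show, for arbitrary feedback, that least squares estimates converge, and are consistent when the information diverges, for all true parameters outside a Lebesgue null set. This set cannot be ignored. Lai and Wei [8] (see also [7]) exhibited a design, tuned to one value of the parameter, under which the estimate has a wrong limit. Nassiri-Toussi and Ren [11] showed that convergence itself can fail. For particular feedback laws the null set can be removed by pathwise analysis, a recent instance being [9]. We know of no earlier description of the sets that can occur.

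Our starting point is Theorem 5.1 of Borkar and Mundra [3]. They show that the limiting posterior of a controlled diffusion lives on the set $B_2$ of parameters whose accumulated divergence from the truth is $o(t)$. If the parameter set is finite, it lives on the smaller set $B_1$ where this divergence stays bounded. We ask at which true parameters the stronger conclusion can fail when the parameter ranges over a continuum.

The answer is geometric. Take a drift linear in two parameters, regressors chosen in a ball, and a Gaussian prior. We prove the following.

(a) For every control there is one null set of lines which, whatever the true parameter, almost surely contains the line joining it to a wrong limit point (Theorem 4.1).

(b) Conversely, any null set of lines can be exploited by a single control (Theorem 3.1). This holds for $m\ge2$ parameters and at least $m-1$ observation channels.

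(c) Under every control, a wrong limit point has probability zero at almost every point of every rectifiable curve (Theorem 4.3).

Statements (a) and (b) identify exactly the sets on which the limit can have a density. With (c) and the projection theorem of Besicovitch [2], they show that a Borel set of $\sigma$-finite length lies in the exceptional set of some control if and only if it is purely unrectifiable. Thus a controller can mislead the estimator almost surely at every point of the four-corner Cantor set, which has positive length. It cannot do so, even with small probability, on a set of positive length in a segment.

The construction retains the device of [7], [8] of correlating the regressor with the averaged past noise. There this requires knowing the true parameter. We replace that knowledge by a bet against a null set, an idea which goes back to Ville [15].

The next section fixes the model and relates it to [3]. Section III constructs the control, Section IV studies arbitrary controls in the plane, and Section V derives the characterizations, including a version for compact parameter sets.

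We add a word on scope. The controls of Section III are built to mislead, and do not arise from minimizing a cost. No converse is claimed for three or more parameters. For planar sets whose length is not $\sigma$-finite, our characterization covers only limit laws with an absolutely continuous part.

**II. The model and the estimation scheme.** The observation is an $\mathbb R^d$-valued process satisfying

$$dY_t=U_t\theta\,dt+dW_t,\qquad Y_0=0,\quad \theta\in\mathbb R^m,\quad m\ge 2, \tag{2.1}$$

where $W$ is a standard Wiener process. The diffusions of [3] whose drift is affine in $\theta$ reduce to this form on removing the known part of the drift and multiplying by the inverse of the dispersion matrix. We use the following terminology.

(1) *Controls.* A control is a $d\times m$ matrix process $U$ with $\|U_t\|\le1$. It is a progressively measurable functional of $Y$ and of a random seed, which is independent of $W$ and has a law not depending on $\theta$. The same functional is used for all $\theta$. We write $P_\theta$ for the law of the seed and $Y$, and $\theta_0$ for the true parameter.

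(2) *Estimates.* Put

$$V_t=I+\int_0^tU^TU\,du,\qquad \widehat\theta_t=V_t^{-1}\int_0^tU^TdY,\qquad z_t(\theta)=\langle\theta-\widehat\theta_t,V_t(\theta-\widehat\theta_t)\rangle^{1/2}.$$

Let $\lambda_t$ and $\kappa_t$ be the least and greatest eigenvalues of $V_t$, and let $e_t$ be a measurably chosen unit eigenvector for $\lambda_t$. A rule $U$ with merely locally bounded paths becomes a control if we divide it by $k_t=\max(1,\|U_t\|)$ and slow the clock by the factor $k_t^2$. This only changes the time scale of $(V_t,\widehat\theta_t)$, so we shall allow such rules.

(3) *The Gaussian posterior.* The standard normal prior density $\phi_0$ leads to the posterior density

$$\phi_t(\theta)=(2\pi)^{-m/2}(\det V_t)^{1/2}e^{-z_t(\theta)^2/2}.$$

Let $\gamma_t$ be the corresponding law and $Q=\int P_\theta\,\phi_0(\theta)\,d\theta$. By Girsanov's theorem, $dP_\theta/dQ=\phi_t(\theta)/\phi_0(\theta)$ up to time $t$. Hence, for every $\theta$, every stopping time $\sigma$ and every $X\ge0$ observable by time $\sigma$,

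$$\phi_0(\theta)E_\theta[X;\sigma<\infty]=E_Q[\phi_\sigma(\theta)X;\sigma<\infty]. \tag{2.2}$$

(4) *Deception.* Define the event

$$\mathcal D=\mathcal D(\theta_0)=\{\lambda_t\to\infty,\ \liminf_{t\to\infty}|\widehat\theta_t-\theta_0|>0\}$$

and the subprobability measure

$$\nu_{\theta_0}(B)=P_{\theta_0}(\lambda_t\to\infty\text{ and }\widehat\theta_t\text{ converges to a point of }B).$$

(5) *Invisibility.* We identify the directions $e$ and $-e$, and write $\angle(e,e')\in[0,\pi/2]$ for the angle between two directions. Lines carry the invariant measure: uniform in the direction $e$, and Lebesgue measure in $e^\perp$. For a Borel null set $N$ of lines put $N_\theta=\{e\mid\theta+\mathbb Re\in N\}$. Call $E\subset\mathbb R^m$ *almost invisible* if, for some such $N$, the set $N_\theta$ has full measure for every $\theta\in E$. Call it *partly invisible* if the same holds with positive measure in place of full measure. A set which almost every line misses is clearly almost invisible.

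Let $\mu_t$ be the posterior for a prior $\mu_0$ with support $A$.

Assumption A1. The prior has a density which is at most a constant times $\phi_0$ and is bounded away from zero on compact subsets of $\operatorname{int}A$.

This covers $\phi_0$ itself and positive continuous densities on a compact set. The lemmas below show that the objects in (4) describe the behaviour of $\mu_t$.

LEMMA 2.1. *The process $1/\phi_t(\theta_0)$ is a positive $P_{\theta_0}$-martingale, and $z_t(\theta_0)^2\le\log\det V_t+O(1)$ a.s.*

Proof. The process is a constant multiple of the density of $Q$ with respect to $P_{\theta_0}$. A positive martingale is a.s. bounded. ∎

LEMMA 2.2. *Assume A1 and let $\vartheta\in\operatorname{int}A$. Along any sequence of times, $\mu_t\to\delta_\vartheta$ if and only if $\lambda_t\to\infty$ and $\widehat\theta_t\to\vartheta$.*

Proof. The measure $\mu_t$ is obtained from $\gamma_t$ by multiplying by a fixed bounded function, bounded away from zero near $\vartheta$, and normalizing. This gives the "if" part.

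Suppose $\mu_t\to\delta_\vartheta$, and let $O$ be the ball of small radius $r$ about $\vartheta$. Then $\gamma_t(O+2rw)/\gamma_t(O)\to0$ uniformly in unit vectors $w$. The Gaussian measure of a ball does not decrease when its centre moves towards the mean. So $|\widehat\theta_t-\vartheta|<2r$ eventually, and $\widehat\theta_t\to\vartheta$ because $r$ is arbitrary. For $w=e_t$ the ratio is eventually at least $\exp(-8r^2\lambda_t)$, whence $\lambda_t\to\infty$. ∎

In the present model the set $B_1$ of [3] is

$$B_1=\Big\{\theta\in A\ \Big|\ \int_0^\infty|U_t(\theta-\theta_0)|^2dt<\infty\Big\}.$$

LEMMA 2.3. *Assume A1, $m=2$ and $\theta_0\in\operatorname{int}A$. Almost surely, if $\mu_t$ converges to a law $\mu_\infty$, then $\mu_\infty(B_1)<1$ if and only if $\mathcal D$ occurs.*

Proof. If $\lambda_t\to\infty$, then $B_1=\{\theta_0\}$ and Lemma 2.2 applies. If $\kappa_t$ is bounded, then $B_1=A$.

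Suppose that $\lambda_t$ is bounded and $\kappa_t\to\infty$. By compactness and monotonicity, $\langle e,V_te\rangle$ is bounded for some unit vector $e$, and $B_1=A\cap(\theta_0+\mathbb Re)$. Lemma 2.1 gives $z_t(\theta_0)^2=O(\log\kappa_t)$. Hence the ball of radius $\kappa_t^{-1/2}$ about $\theta_0$ has $\gamma_t$-measure at least $\kappa_t^{-C}$ for some $C$. On a compact set $K$ disjoint from $\theta_0+\mathbb Re$ we eventually have $z_t\ge c\kappa_t^{1/2}$ with $c>0$. Thus $\mu_t(K)\to0$, and $\mu_\infty(B_1)=1$. ∎

**III. Construction of a misleading control.** Put $n=m-1$, assume $d\ge n$, and write $\theta_0=(a,b)\in\mathbb R^n\times\mathbb R$. We identify the line $\{(a',b')\mid a'+b'x=y\}$ with $(x,y)\in\mathbb R^{2n}$. In these coordinates a null set $N$ of lines is Lebesgue null.

Choose open sets $O_k\supset N$ of measure at most $2^{-k}$. For $0\le s<1$, let $F(s,\cdot)$ be the convolution of $1+\sum_k1_{O_k}$ with the centred normal density of covariance $(1-s)I$. Then $F\ge1$, $\partial_sF+\frac12\Delta F=0$, and

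$$F(s,\zeta)\to\infty\quad\text{as }(s,\zeta)\to(1,\zeta_1),\qquad\zeta_1\in N. \tag{3.1}$$

Let $g=(g^1,g^2)$ be the gradient of $\log F$ in $(x,y)$. Since $\sum_k1_{O_k}$ is integrable, $g$ is bounded and Lipschitz on $[0,s_0]\times\mathbb R^{2n}$ for each $s_0<1$.

The seed consists of independent standard normal variables $\xi\in\mathbb R^n$ and $\omega\in\mathbb R$ and an independent $n$-dimensional Wiener process $W'$. The controller alternates between two experiments. Each has its own clock, which stops while the other runs, so their noises may be taken to be independent Wiener processes.

The *first experiment* uses the matrix $(I_n,x_t)$ and observes

$$dY_t=(a+bx_t)\,dt+dW_t.$$

Let $\bar x_t=t^{-1}\int_0^tx_u\,du$. For $t\le1$ take $x_t=\xi$. For $t\ge1$ put $s=1-1/t$ and take $x_t=\bar x_t+v_s/t$, with $v$ specified below. Then

$$\bar x_t=\xi+\chi_s,\qquad\chi_s=\int_0^sv_u\,du.$$

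The controller computes

$$p_s=\bar x_t+W'_t/t,\qquad q_s=Y_t/t,\qquad Z_s=(p_s,q_s).$$

We have $Z=Z^0+(\chi,b\chi)$, where

$$Z^0_s=(p^0_s,q^0_s)=(\xi+W'_t/t,\ a+b\xi+W_t/t).$$

The quadratic variation matrix of $Z$ is $sI$. With $g$ evaluated at $(s,Z_s)$ and zero initial values, the feedback is

$$\begin{gathered}
dJ^i=\langle g^i,dq\rangle\quad(i=1,2),\qquad d\Gamma=|g|^2ds,\qquad\rho=(1+|J|^2)^{1/2},\\
h=\frac{J^1g^1+J^2g^2}{\rho(1+\Gamma)},\qquad dG=\langle h,dq\rangle,\qquad G^*_s=\max_{u\le s}G_u,\\
v=\operatorname{sgn}(\omega)\,e^{G-G^*}h.
\end{gathered} \tag{3.2}$$

One may think of $J^1,J^2$ as the gains of two bets on the increments of $q$, and of $h$ as a mixture of these bets. The factor $e^{G-G^*}$ protects past winnings.

The rule (3.2) does not involve $\theta_0$. On substituting $Z=Z^0+(\chi,b\chi)$, it becomes a stochastic equation for $(\chi,J,\Gamma,G)$ whose coefficients are bounded Lipschitz functionals on each $[0,s_0]$. It therefore has a unique solution on $[0,1)$, adapted to the filtration $\mathcal G_s$ generated by $\omega$ and $Z^0$ ([12], Theorem V.7). Since $|h|\le|g|/(1+\Gamma)$,

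$$\int_0^1|v|^2ds\le\int_0^1|h|^2ds\le\int_0^1\frac{d\Gamma}{(1+\Gamma)^2}\le1. \tag{3.3}$$

Consequently $\bar x_t$ has a limit $\bar x_\infty$ with $|\bar x_\infty-\xi|\le1$, and

$$Z_s\to Z_1=(\bar x_\infty,a+b\bar x_\infty).$$

Thus $Z_1$ represents a random line through $\theta_0$.

LEMMA 3.1. *Under a measure equivalent to $P_{\theta_0}$, the process $p+bq$ is a $\mathcal G_s$-Wiener process with variance parameter $c^2=1+b^2$ and random initial value. Under $P_{\theta_0}$, the law of $(\omega,\bar x_\infty)$ is equivalent to Lebesgue measure.*

Proof. The processes

$$\alpha_s=q^0_s-bp^0_s=a+(W_t-bW'_t)/t,\qquad\beta_s=p^0_s+bq^0_s=c^2\xi+ba+(W'_t+bW_t)/t$$

are independent, and together with $\omega$ they generate $\mathcal G_s$. By time inversion, $\beta_s=c^2\xi+ba+cB_{1-s}$, where $B$ is a standard Wiener process independent of $\xi$. So $(\beta-\beta_0)/c$ is a Wiener process on $[0,1]$. Given its path, $\beta_0$ has an everywhere positive density.

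A change of measure by a positive function of $\beta$ therefore makes $\beta_0$ independent of $\beta-\beta_0$ without altering the law of the latter. The process $\beta$ remains independent of $(\alpha,\omega)$, and is now a $\mathcal G_s$-Wiener process. Since $p+bq=\beta+c^2\chi$, the first claim follows from (3.3) and Girsanov's theorem.

Under the resulting measure, $p_1+bq_1=c^2\bar x_\infty+ba$ is nondegenerate normal given $\mathcal G_0$, and $\omega$ is $\mathcal G_0$-measurable. This proves the second claim. ∎

LEMMA 3.2. *Almost surely on $\{Z_1\in N\}$, $G_s\to\infty$ as $s\to1$.*

Proof. Write $F_s=F(s,Z_s)$. Itô's formula and the identity $dp=d(p+bq)-b\,dq$ give

$$J^2_s-bJ^1_s=\log F_s-\log F_0+\tfrac12\Gamma_s-\int_0^s\langle g^1,d(p+bq)\rangle.$$

Under the measure of Lemma 3.1, the last integral is a continuous local martingale with quadratic variation at most $c^2\Gamma_s$. Its absolute value is therefore a.s. at most $\Gamma_s/4$ plus a random constant. Since $\rho\ge1$ and $\log F\ge0$, there is a random $\delta>0$ such that

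$$\rho_s\ge\delta(1+\Gamma_s+\log F_s),\qquad0\le s<1. \tag{3.4}$$

The Hessian of $J\mapsto(1+|J|^2)^{1/2}$ is at most $I/\rho$, and the quadratic variations of $J^1$ and $J^2$ sum to $\Gamma$. Hence

$$dG=\frac{\langle J,dJ\rangle}{\rho(1+\Gamma)}\ge\frac{d\rho}{1+\Gamma}-\frac{d\Gamma}{2\rho(1+\Gamma)}.$$

Integrating by parts and using (3.4), we get

$$\begin{aligned}
G_s&\ge\frac{\rho_s}{1+\Gamma_s}-1+\int_0^s\frac{\rho\,d\Gamma}{(1+\Gamma)^2}-\int_0^s\frac{d\Gamma}{2\rho(1+\Gamma)}\\
&\ge\delta\Big[\frac{\log F_s}{1+\Gamma_s}+\log(1+\Gamma_s)\Big]-1-\frac1{2\delta}.
\end{aligned}$$

On $\{Z_1\in N\}$ we have $F_s\to\infty$ by (3.1). The bracket then tends to infinity, whether or not $\Gamma$ is bounded. ∎

The next step is an identity of Azéma–Yor type [1].

LEMMA 3.3. *The process $R_s=\int_0^s\langle v,dq\rangle$ satisfies $|R_s-\operatorname{sgn}(\omega)G^*_s|\le3/2$.*

Proof. Since $G^*$ grows only when $G=G^*$, Itô's formula gives

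$$\int_0^se^{G-G^*}dG=G^*_s+e^{G_s-G^*_s}-1-\frac12\int_0^se^{G-G^*}|h|^2du.$$

The left side is $\operatorname{sgn}(\omega)R_s$. Now use (3.3). ∎

The *second experiment* uses the single row $(0,\dots,0,1)$. In total time $T$ it observes $bT+W''_T$, where $W''$ is a scalar Wiener process. Let $\eta$ be a nonzero function of $(\xi,\omega)$ with the sign of $\omega$. Whenever $G^*$ reaches a new positive integer, the controller suspends the first experiment and runs the second for a time $1/|\eta|$. This completes the definition of the control.

THEOREM 3.1. *Let $m\ge2$ and $d\ge m-1$, and let $N$ be a null set of lines in $\mathbb R^m$. There is a control with the following property. For every $\theta_0$ there is a random point $\theta^*$, whose law under $P_{\theta_0}$ is equivalent to Lebesgue measure, such that*

$$\lambda_t\to\infty\quad\text{and}\quad\widehat\theta_t\to\theta^*$$

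*almost surely on the event that the line through $\theta_0$ and $\theta^*$ belongs to $N$.*

*Given $\varepsilon>0$, the condition on the law can be replaced by the requirement that $\theta^*$ have a density and satisfy $|\theta^*-\theta_0|<\varepsilon$.*

Proof. Let the two clocks read $t\ge1$ and $T$. Completing the square, we find that the log-likelihood of $(a',b')$ equals, up to an additive constant,

$$-\frac t2|a'+b'\bar x_t-q_s|^2+b'(R_s+bT+W''_T)-\frac{b'^2}2(K_s+T), \tag{3.5}$$

where $K_s=\int_0^s|v|^2du\le1$. Indeed,

$$\begin{aligned}
d\Big(\int_0^t\langle x,dY\rangle-\langle\bar x_t,Y_t\rangle\Big)&=\langle x_t-\bar x_t,\,dY_t-q_s\,dt\rangle=\langle v,dq\rangle,\\
d\Big(\int_0^t|x|^2du-t|\bar x_t|^2\Big)&=|x_t-\bar x_t|^2dt=|v|^2ds,
\end{aligned}$$

and both expressions in parentheses vanish at $t=1$.

Suppose $Z_1\in N$. By Lemmas 3.2 and 3.3, $T\to\infty$ and $R_s=\eta T+O(1)$. Also $t\to\infty$, since only finitely many interruptions occur before any given $t$. As $\bar x_t$ is bounded, (3.5) shows that the least eigenvalue of the information matrix tends to infinity. The maximizer $(\widetilde a,\widetilde b)$ of (3.5) satisfies

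$$\widetilde b=\frac{R_s+bT+W''_T}{K_s+T}\to b+\eta,\qquad\widetilde a=q_s-\widetilde b\,\bar x_t\to a-\eta\bar x_\infty.$$

Since $\widehat\theta=(I-V^{-1})(\widetilde a,\widetilde b)$, the estimate converges to

$$\theta^*=\theta_0+\eta(-\bar x_\infty,1).$$

This formula defines $\theta^*$ on the whole probability space, and the line through $\theta_0$ and $\theta^*$ is $Z_1$.

For $\eta=\omega$, Lemma 3.1 shows that the law of $\theta^*$ is equivalent to Lebesgue measure. For the last assertion take $\eta=\varepsilon\tanh(\omega)/(2+|\xi|)$. Then $|\theta^*-\theta_0|<\varepsilon$. Moreover, $|\omega|$ is independent of $(\xi,\bar x_\infty,\operatorname{sgn}\omega)$, so $(\eta,\bar x_\infty)$, and hence $\theta^*$, has a density. ∎

**IV. Asymptotic behaviour of wrong estimates in the plane.** In this section $m=2$, while $d$ and the control are arbitrary. The first lemma is deterministic. It says that the least explored direction cannot turn without information being gained in it.

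LEMMA 4.1. *Suppose that $\kappa_t\to\infty$ and that, for some $s$ and $L$,*

$$\lambda_t\le L(1+\log(\kappa_t/\kappa_s))\qquad\text{for all }t\ge s.$$

*Then the direction $e_t$ has a limit $e_\infty$, and $\angle(e_s,e_\infty)\le c_0(L/\kappa_s)^{1/2}$ with an absolute constant $c_0$.*

Proof. For $u\le t$,

$$\kappa_u\sin^2\angle(e_u,e_t)\le\langle e_t,V_ue_t\rangle\le\lambda_t.$$

Let $t_i$ be the first time $t\ge s$ at which $\kappa_t=4^i\kappa_s$. For $t_i\le t\le t_{i+1}$ we obtain

$$\angle(e_{t_i},e_t)\le\frac\pi2\,2^{-i}\big(1+(i+1)\log4\big)^{1/2}(L/\kappa_s)^{1/2}.$$

Summing over $i\ge0$ proves the lemma. ∎

For integers $j\ge1$ let $\sigma_j=\inf\{t\mid\lambda_t=j\}$. We abbreviate $\kappa_{\sigma_j}$, $e_{\sigma_j}$, $z_{\sigma_j}$ to $\kappa_j$, $e_j$, $z_j$, and put

$$r_j(\theta)=z_j(\theta)^2/\kappa_j^{1/2},\qquad H_j(\theta)=\{\sigma_j<\infty,\ z_j(\theta)\ge j^{1/3}\}.$$

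The argument $\theta_0$ will be omitted.

LEMMA 4.2. *For every $\theta_0$, the following hold $P_{\theta_0}$-a.s. on $\mathcal D$.*

(i) *$\liminf z_t^2/\lambda_t>0$ and $\lambda_t=O(\log\kappa_t)$.*

(ii) *The direction $e_t$ has a limit $e_\infty$. Every finite limit point of $\widehat\theta_t$ lies on the line $\ell_\infty=\theta_0+\mathbb Re_\infty$.*

(iii) *$r_j\to0$. For all large $j$, the event $H_j$ occurs and $\angle(e_j,e_\infty)<r_j$.*

Proof. On $\mathcal D$ there is a random $\delta>0$ with $z_t^2\ge\delta\lambda_t$ for large $t$. Lemma 2.1 gives $z_t^2=O(\log\kappa_t)$. This proves (i), shows that $r_j\to0$, and shows that $H_j$ occurs for large $j$.

Lemma 4.1 now yields $e_\infty$. The component of $\widehat\theta_t-\theta_0$ orthogonal to $e_t$ is at most $z_t/\kappa_t^{1/2}\to0$, which proves (ii).

Apply the maximal inequality to the martingale of Lemma 2.1, started at $\sigma_j$:

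$$P_{\theta_0}\Big(\sigma_j<\infty,\ \sup_{t\ge\sigma_j}\phi_{\sigma_j}(\theta_0)/\phi_t(\theta_0)\ge e^j\Big)\le e^{-j}.$$

By the Borel–Cantelli lemma, for all large $j$ and all $t\ge\sigma_j$,

$$\delta\lambda_t\le z_t^2\le z_j^2+2j+\log\lambda_t+\log(\kappa_t/\kappa_j).$$

Here $j\le z_j^2/\delta$ and $\log\lambda_t\le\delta\lambda_t/2$. So Lemma 4.1 applies with $s=\sigma_j$ and $L=Cz_j^2$, where $C$ is random but independent of $j$. Thus $\angle(e_j,e_\infty)=O(z_j/\kappa_j^{1/2})$. Since $z_j\to\infty$, this proves (iii). ∎

THEOREM 4.1. *Let $m=2$. For every control there is a Borel null set $N$ of lines such that*

$$P_{\theta_0}(\mathcal D,\ \ell_\infty\notin N)=0\qquad\text{for every }\theta_0\in\mathbb R^2.$$

Proof. On $\{\sigma_j<\infty\}$, let $\mathcal L_{jk}$ be the set of lines which meet the ellipse $\{\theta\mid z_j(\theta)\le k\}$ and make an angle at most $3k^2/\kappa_j^{1/2}$ with $e_j$. Their directions fill an arc of length at most $6k^2/\kappa_j^{1/2}$. Orthogonally to any of these directions, the ellipse has width at most

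$$2k\big(1/\kappa_j+9k^4/(j\kappa_j)\big)^{1/2}\le7k^3/\kappa_j^{1/2}.$$

So $\mathcal L_{jk}$ has measure at most $42k^5/\kappa_j$. Define, with $k$ ranging over integers,

$$\Psi(\ell)=\sum_{j\ge1}\ \sum_{k\ge j^{1/3}}j^{1/2}e^{-(k-1)^2/2}E_Q[\kappa_j1_{\mathcal L_{jk}}(\ell);\ \sigma_j<\infty].$$

The integral of $\Psi$ over all lines is at most

$$42\sum_j j^{1/2}\sum_{k\ge j^{1/3}}k^5e^{-(k-1)^2/2}<\infty.$$

Hence $N=\{\Psi=\infty\}$ is null. It does not depend on $\theta_0$.

Fix $\theta_0$ and a direction $e$. On $H_j\cap\{\angle(e,e_j)<3r_j\}$ put $k=\lceil z_j\rceil$. Then $\theta_0+\mathbb Re\in\mathcal L_{jk}$ and

$$\phi_{\sigma_j}(\theta_0)/r_j\le j^{1/2}\kappa_je^{-(k-1)^2/2}.$$

By (2.2), therefore,

$$\phi_0(\theta_0)\sum_jE_{\theta_0}[r_j^{-1};\ H_j,\ \angle(e,e_j)<3r_j]\le\Psi(\theta_0+\mathbb Re). \tag{4.1}$$

Fix $K<\infty$ such that $\Omega=\{e\mid\Psi(\theta_0+\mathbb Re)\le K\}$ is nonempty, and put

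$$H'_j=H_j\cap\{r_j\le1,\ \operatorname{dist}(e_j,\Omega)<r_j\}.$$

Given any direction $e$, choose $e^{(i)}\in\Omega$ with $\angle(e,e^{(i)})\to\operatorname{dist}(e,\Omega)$. On $H'_j\cap\{\angle(e,e_j)<r_j\}$ we have $\operatorname{dist}(e,\Omega)<2r_j$, so $\angle(e^{(i)},e_j)<3r_j$ for large $i$. Fatou's lemma and (4.1) give

$$\sum_jE_{\theta_0}[r_j^{-1};\ H'_j,\ \angle(e,e_j)<r_j]\le K/\phi_0(\theta_0).$$

Integrating over $e$, we get $2\sum_jP_{\theta_0}(H'_j)\le\pi K/\phi_0(\theta_0)$. So a.s. only finitely many $H'_j$ occur. By Lemma 4.2(iii), all but finitely many occur on $\mathcal D\cap\{e_\infty\in\Omega\}$. This event is therefore null, and we let $K\to\infty$. ∎

The next result shows that the controller cannot fix the direction of the error in advance.

THEOREM 4.2. *Let $m=2$. For every control, every $\theta_0$ and every fixed direction $e$,*

$$P_{\theta_0}(\mathcal D,\ e_\infty=e)=0.$$

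Proof. Use coordinates in which $e$ is the second basis vector, and let $V^{il}$ denote the entries of $V$. Then

$$\widehat\theta_t-\theta_0=V_t^{-1}M_t,\qquad M_t=\int_0^tU^TdW-\theta_0.$$

We argue on the event in question, where $V^{11}_t/\kappa_t\to1$. Let $\tau_k$ be the first time at which $V^{11}_t=4^k$, and put $u_k=\lambda_{\tau_k}$. By Lemma 4.2(i), $u_k\le C_0k$ for all $k\ge1$ and some random $C_0$.

Call $k$ *good* if $u_l\le u_k+2C_0(l-k)$ for all $l\ge k$. Put

$$w_k=\max_{l\ge k}(u_l-2C_0l)\le-C_0k.$$

If $k$ is not good, then $w_k=w_{k+1}$. If it is good, then $w_k-w_{k+1}\le2C_0$, because $u$ is nondecreasing. So the good integers have lower density at least $1/2$.

Let $k$ be large and good. For $l\ge k$ and $\tau_l\le t\le\tau_{l+1}$ we have

$$\lambda_t\le u_k+2C_0(l+1-k),\qquad\kappa_t/\kappa_{\tau_k}\ge\max(1,4^{l-k}/2).$$

Lemma 4.1 thus applies with $s=\tau_k$ and $L=O(u_k)$. It gives

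$$V^{22}_{\tau_k}\le u_k+\kappa_{\tau_k}\sin^2\angle(e_{\tau_k},e)=O(u_k). \tag{4.2}$$

By a time change, $M^1_t-M^1_0=B(V^{11}_t-1)$ for a Wiener process $B$. Hence $M^1_{\tau_k}=B(4^k)+o(2^k)$. The sequence $2^{-k}B(4^k)$ is stationary, ergodic and standard normal, so the set of $k$ with $|B(4^k)|\le2^k$ has density greater than $1/2$. There are therefore infinitely many good $k$ with

$$(M^1_{\tau_k})^2\le4\cdot4^k\le4\kappa_{\tau_k}.$$

The strong law for martingales gives $M^2_t=o(V^{22}_t)$. At these times $\tau_k$, by (4.2),

$$z^2=\langle M,V^{-1}M\rangle\le\frac{2V^{22}(M^1)^2+2V^{11}(M^2)^2}{\lambda\kappa}=O(1)+o(\lambda).$$

This contradicts Lemma 4.2(i). ∎

We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure.

THEOREM 4.3. *Let $m=2$. For every control and every rectifiable curve $\Sigma$, we have $P_{\theta_0}(\mathcal D)=0$ for $\mathcal H^1$-almost every $\theta_0\in\Sigma$.*

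Proof. Up to a set of length zero, $\Sigma$ is covered by countably many compact $C^1$ arcs ([10], Theorem 15.21). So let $\Sigma$ be such an arc, with tangent direction $T(\theta)$.

Fix $\alpha\in(0,1)$ and cut $\Sigma$ into finitely many pieces on each of which the tangent directions differ by less than $\alpha/2$. Let $e$ be a direction and $e^\perp$ a unit normal to it. If a piece contains a point where $\angle(e,T)\ge\alpha$, then $\langle\theta,e^\perp\rangle$ is monotone along that piece, with speed at least $\sin(\alpha/2)$. Hence, uniformly in $e$, $\vartheta$ and $\kappa$,

$$\int_{\Sigma\cap\{\angle(e,T)\ge\alpha\}}\exp(-\kappa\langle\theta-\vartheta,e^\perp\rangle^2/4)\,d\mathcal H^1(\theta)\le C\kappa^{-1/2}.$$

On $H_j(\theta)$,

$$\phi_{\sigma_j}(\theta)\le(j\kappa_j)^{1/2}\exp(-j^{2/3}/4)\exp(-\kappa_j\langle\theta-\widehat\theta_{\sigma_j},e_j^\perp\rangle^2/4).$$

Combining these bounds with (2.2), we obtain

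$$\int_\Sigma\sum_jP_\theta\big(H_j(\theta),\ \angle(e_j,T(\theta))\ge\alpha\big)\,\phi_0(\theta)\,d\mathcal H^1(\theta)\le C\sum_jj^{1/2}e^{-j^{2/3}/4}<\infty.$$

So the inner sum is finite for almost every $\theta_0\in\Sigma$. For such $\theta_0$, the Borel–Cantelli lemma and Lemma 4.2 give $\angle(e_\infty,T(\theta_0))\le\alpha$ a.s. on $\mathcal D$. Letting $\alpha\to0$ along a sequence, we find that $e_\infty=T(\theta_0)$ a.s. on $\mathcal D$, for almost every $\theta_0$. Theorem 4.2 completes the proof. ∎

**V. Characterization of the exceptional sets.** A set in $\mathbb R^m$ is *purely unrectifiable* if it meets every Lipschitz image of $\mathbb R^{m-1}$ in an $\mathcal H^{m-1}$-null set. We use two classical results.

(P1) (Besicovitch [2], Federer; see [10], Theorem 18.1.) A purely unrectifiable Borel set of $\sigma$-finite $\mathcal H^{m-1}$ measure has null projection onto almost every hyperplane. Almost every line therefore misses it.

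(P2) (Marstrand; see [10], Theorems 8.8 and 9.7.) A planar Borel set of Hausdorff dimension greater than one carries a probability measure whose projections are absolutely continuous in almost every direction.

By Lemma 2.2, for the Gaussian prior $\nu_\theta$ is the law of the point at which the posterior concentrates.

THEOREM 5.1. *Let $m=2$, $d\ge1$ and $E\subset\mathbb R^2$.*

(a) *There is a control under which $\nu_\theta$ is a probability measure equivalent to Lebesgue measure for every $\theta\in E$ if and only if $E$ is almost invisible.*

(b) *There is a control under which $\nu_\theta$ has a nonzero absolutely continuous part for every $\theta\in E$ if and only if $E$ is partly invisible. A Borel set with this property has Hausdorff dimension at most one.*

(c) *Let $E$ be Borel and of $\sigma$-finite length. There is a control under which $P_\theta(\mathcal D(\theta))>0$ for every $\theta\in E$ if and only if $E$ is purely unrectifiable. In that case a control as in* (a) *exists.*

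Proof. The "if" parts of (a) and (b) follow from Theorem 3.1. Conversely, fix a control and take $N$ from Theorem 4.1. By Lemma 4.2(ii), $\nu_\theta$ is carried by the union of $\{\theta\}$ and the lines of $N$ through $\theta$. This union has full area if $\nu_\theta$ is equivalent to Lebesgue measure, and positive area if $\nu_\theta$ is not singular. Accordingly, $N_\theta$ has full or positive measure.

If $E$ is Borel of dimension greater than one, let $\varpi$ be the measure given by (P2). By Fubini's theorem, $\int|N_\theta|\,\varpi(d\theta)=0$ for every null set $N$ of lines. So $E$ is not partly invisible.

In (c), necessity is Theorem 4.3. Sufficiency and the last assertion follow from (P1) and (a). ∎

We can now return to the question raised by [3].

COROLLARY 5.1. *Assume A1 and $m=2$, and let $E\subset\operatorname{int}A$ be a Borel set of $\sigma$-finite length. The following are equivalent.*

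(i) *Under some control, for every $\theta_0\in E$, the posterior converges with positive probability to a limit with $\mu_\infty(B_1)<1$.*

(ii) *$E$ is purely unrectifiable.*

*If* (ii) *holds and $E$ is at positive distance from the complement of $A$, one control gives $\mu_\infty(B_1)=0$ a.s. for every $\theta_0\in E$.*

Proof. Lemma 2.3 and Theorem 4.3 show that (i) implies (ii). If (ii) holds, use (P1) and Theorem 3.1. Then $B_1=\{\theta_0\}$ and $\theta^*\ne\theta_0$ a.s., and Lemma 2.2 gives $\mu_t\to\delta_{\theta^*}$ whenever $\theta^*\in\operatorname{int}A$. This event has positive probability for the first control of Theorem 3.1. It has probability one for the second, if $\varepsilon$ is less than the stated distance. ∎

We end with three remarks.

Remark 1. For any $m\ge2$ and $d\ge m-1$, (P1) and Theorem 3.1 apply to every $\mathcal H^{m-1}$-null set. In particular, "almost every" cannot be improved in Theorem 4.3. Since $\mathbb R^m$ contains a dense $G_\delta$ set of dimension zero, one control makes the Gaussian posterior converge a.s. to a wrong point for a residual set of true parameters. Freedman [5] found generic inconsistency in infinite-dimensional models with independent data. Here two parameters suffice.

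Remark 2. Martingale convergence supplies the limit $\mu_\infty$ used in [3] only for $\mu_0$-almost every $\theta_0$. In Section III, let the $j$th interruption last $c_j/|\eta|$, where $c_j\in\{1,2\}$ has divergent Cesàro means $\bar c_j$. On $\{Z_1\in N\}$, the proof of Theorem 3.1 then gives $\widetilde b=b+\eta/\bar c_j+o(1)$ after the $j$th interruption. So one control also prevents the Gaussian posterior from converging, a.s., at every point of a given almost invisible set.

Remark 3. Section IV covers the discrete time model $y_k=\langle u_k,\theta\rangle+w_k$ with two parameters, standard Gaussian noise and $|u_k|\le1$. Hold the control constant on unit intervals. In the identity

$$d\widehat\theta_t=-V_t^{-1}U_t^TU_t(\widehat\theta_t-\theta_0)\,dt+V_t^{-1}U_t^TdW_t,$$

the martingale term has total quadratic variation at most $2$, and so converges. By Gronwall's inequality, $\widehat\theta_{t_i}\to\theta_0$ with $t_i\to\infty$ implies $\widehat\theta_{\lceil t_i\rceil}\to\theta_0$. Thus $\mathcal D$ is a.s. unchanged when $t$ is restricted to the integers. The construction of Section III has been carried out only in continuous time.
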